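# Soft Robust Optimization with Nonconvex Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the soft robust model of Ben-Tal, Bertsimas, and Brown, the worst-case expected loss may grow linearly with the radius of a convex family of ambiguity sets. Their main theorem replaces this continuum of constraints by one convex constraint on a risk measure. We allow an arbitrary nondecreasing $L$-Lipschitz guarantee $g$ on the radii $[0,\delta]$. We study convex formulas that use $K$ copies of the risk measure and are valid for all convex families and all bounded payoffs. For every $g$, every $\gamma>0$, and $N=L\delta/\eta\ge1$, accuracy $\eta$ is attained with $K=O_\gamma(N^{3/4+\gamma})$. Discretizing the radii, or imposing separate convex guarantees, requires order $N$ in the worst case. On the sample space $[0,1]$ the exponent $3/4$ is optimal: some guarantees require $K=\Omega(N^{3/4}/\log N)$. On that space we also show that an exact finite formula exists if and only if $g$ is the minimum of finitely many convex functions.

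*Subject classifications:* robust optimization; ambiguity; convex risk measures; semi-infinite programming; extended formulations.

## 1. Introduction

A decision maker who distrusts a probabilistic model seldom knows how large the error is. Ben-Tal, Bertsimas, and Brown (2010), henceforth BBB, therefore protect a payoff $f(\mathbf x)$ against a whole nested family of sets of distributions $\mathcal Q(\epsilon)$. They require the expected loss to be at most $\epsilon$ on $\mathcal Q(\epsilon)$ for every $\epsilon\in[0,\delta]$. For a convex family, their Theorem 2.1 states that these requirements are equivalent to

$$\min_{\lambda\ge0}\Big\{\lambda\delta+(\lambda+1)\rho\Big(\frac{f(\mathbf x)}{\lambda+1}\Big)\Big\}\le0, \tag{1}$$

where $\rho$ is a convex risk measure (Föllmer and Schied 2002) generated by the family. One multiplier and one copy of $\rho$ thus account for all radii.

Many guarantees are not linear in the radius. Loss limits may be set in tiers, or taken from a benchmark decision. If the permitted loss $g(\epsilon)$ is not convex, the search for the most violated radius is no longer a concave maximization, and the duality behind (1) fails. This paper determines what replaces it.

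The main later developments retain convexity. Globalized robust counterparts bound the violation by a convex distance-like function (Ben-Tal et al. 2006, 2017). Their distributional version (Liu et al. 2023) and robust satisficing (Long et al. 2023) let it grow in proportion to a distance between distributions. The extension of (1) to convex $g$ is an instance of Fenchel duality, and we do not claim it as new.

General guarantees appear in the adjusted risk measures of Burzoni et al. (2022) and Alexander et al. (2024). These are suprema over all levels, which reduce to one term per step for a step function. The closest optimization model is that of Kurtz and van Parys (2026), who impose a general nondecreasing guarantee at all radii. They give exact reformulations in affine and polyhedral settings, and otherwise use discretization or constraint generation. Discretization is the standard device for such constraints (Still 2001). For an $L$-Lipschitz guarantee it attains accuracy $\eta$ with about $N=L\delta/\eta$ robust constraints. We know of no earlier formula of smaller order that covers all Lipschitz guarantees and all convex families.

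We show that $N^{3/4+o(1)}$ copies of $\rho$ always suffice, and that no convex formula valid for all families has a better worst-case exponent. We also characterize the guarantees for which such a formula can be exact and finite. The saving comes from decomposing the payoff in many overlapping ways, so that distant radii share multipliers. Our measure of size is the number of copies of $\rho$. We make no claim about running time, and formulas tailored to one particular family may be smaller.

Three ingredients are borrowed. The overlap pattern is the polynomial code of Kautz and Singleton (1964). The lower bound ends with the elliptical potential argument (see Abbasi-Yadkori et al. 2011, Russo and Van Roy 2013). The characterization uses a covering theorem of Perles and Shelah (1990). The idea of measuring formulations through nonnegative factorizations goes back to Yannakakis (1991).

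Section 2 sets up the model, states the main theorem, and compares it with discretization. Section 3 constructs the formula, and §4 proves the lower bounds. The appendix proves the selection lemma used in §3.

## 2. The Soft Robust Approach with General Guarantees

### 2.1. Preliminaries

Let $\mathcal Y$ be the space of bounded measurable functions on a nontrivial measurable space $(\Omega,\mathcal F)$. A family $\mathbf Q=\{\mathcal Q(\epsilon)\}_{\epsilon\ge0}$ of sets of probability measures is *admissible* if it satisfies the assumptions of BBB: it is nondecreasing, $\mathcal Q(0)\neq\emptyset$, and

$$a\mathcal Q(\epsilon_1)+(1-a)\mathcal Q(\epsilon_2)\subseteq\mathcal Q(a\epsilon_1+(1-a)\epsilon_2)\qquad\forall a\in[0,1].$$

The *loss curve* of $Y\in\mathcal Y$ is

$$R_Y(\epsilon)=\sup_{\mathbb Q\in\mathcal Q(\epsilon)}\mathbb E_{\mathbb Q}[-Y].$$

It is bounded, nondecreasing, and concave in $\epsilon$, and it is sublinear in $Y$.

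Fix $L,\delta>0$. A *profile* is a nondecreasing $L$-Lipschitz function $g:[0,\delta]\to\mathbb R$. Inequalities involving $g$ are understood on $[0,\delta]$. For a convex decision set $X$ and a concave payoff map $f:X\to\mathcal Y$, the soft robust set is

$$X_g=\{\mathbf x\in X:\ R_{f(\mathbf x)}\le g\}.$$

BBB treat $g(\epsilon)=\epsilon$. If $g$ is strictly increasing and $g(0)=0$, then $X_g$ is their feasible set for the family $\mathcal Q(g^{-1}(\cdot))$, which need not be convex.

**Lemma 2.1.** *If $R_Y\le g$, there is a nondecreasing concave $\hat R\ge R_Y$ on $[0,\infty)$ with $\hat R\le g$ that is either affine or $L$-Lipschitz.*

*Proof.* If the right derivative of $R_Y$ at $\delta$ exceeds $L$, take the corresponding tangent. Otherwise let $\epsilon_0\le\delta$ be the infimum of the positive radii at which the right derivative is at most $L$. Keep $R_Y$ on $(\epsilon_0,\infty)$ and continue it continuously to the left with slope $L$. Since $R_Y(\epsilon_0+)\le g(\epsilon_0)$ and $g$ is $L$-Lipschitz, the result lies below $g$. □

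### 2.2. Convex Risk Measures and Formulas

The risk measure in (1) is generated by the penalty $\inf\{\epsilon:\mathbb Q\in\mathcal Q(\epsilon)\}$. Equivalently, $\rho(Y)=\sup_{\epsilon\ge0}\{R_Y(\epsilon)-\epsilon\}$. Its perspective

$$\bar\rho(Z,\lambda)=\sup_{\epsilon\ge0}\{R_Z(\epsilon)-\lambda\epsilon\},\qquad\lambda\ge0,$$

is jointly convex and equals $\lambda\rho(Z/\lambda)$ for $\lambda>0$. By definition,

$$\bar\rho(Z,\lambda)\le t\iff R_Z(\epsilon)\le\lambda\epsilon+t\quad\forall\epsilon\ge0. \tag{2}$$

**Definition 2.1.** A *formula of order $K$* is a convex set $\mathcal C\subseteq\mathcal Y\times(\mathcal Y\times\mathbb R_+\times\mathbb R)^K$. It *accepts* $Y$ under $\mathbf Q$ if there are $(Z_i,\lambda_i,t_i)_{i\le K}$ with

$$\big(Y,(Z_i,\lambda_i,t_i)_{i\le K}\big)\in\mathcal C,\qquad\bar\rho(Z_i,\lambda_i)\le t_i\quad(i\le K).$$

It is *$\eta$-accurate* for $g$ if, for every admissible $\mathbf Q$ and every $Y\in\mathcal Y$,

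$$R_Y\le g\ \Longrightarrow\ Y\text{ is accepted}\ \Longrightarrow\ R_Y\le g+\eta.$$

It is *exact* if this holds with $\eta=0$.

The set $\mathcal C$ may depend on $g$ and $\eta$ in any way, and it may be the projection of a convex set with further variables. The family enters only through the $K$ copies of $\bar\rho$, as it does in (1). Given an $\eta$-accurate formula, the decisions $\mathbf x\in X$ for which some $Y\le f(\mathbf x)$ is accepted form a convex set between $X_g$ and $X_{g+\eta}$.

### 2.3. Soft Robustness and the Number of Multipliers

Whenever we write $\Omega=[0,1]$, the $\sigma$-field is the Borel one. Convex functions may take the value $+\infty$.

**Theorem 2.1.** *For $\eta>0$, put $N=L\delta/\eta$.*

(a) *A profile that is the minimum of $m$ convex functions has an exact formula of order $m$. Conversely, if $\Omega=[0,1]$, a profile that has an exact formula is the minimum of finitely many convex functions.*

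(b) *For every $\gamma>0$ there is a constant $C_\gamma$, depending only on $\gamma$, such that if $N\ge1$, every profile has an $\eta$-accurate formula of order at most $C_\gamma N^{3/4+\gamma}$. The set $\mathcal C$ is defined by linear constraints.*

(c) *Let $\Omega=[0,1]$. There is an absolute constant $c>0$ such that if $N\ge2^{24}$, some profile has no $\eta$-accurate formula of order less than $cN^{3/4}/\ln N$.*

*Proof.* Let $g=\min_{k\le m}g_k$ with each $g_k$ convex and proper. Impose $\bar\rho(Y,\lambda_k)\le t_k$ and $\lambda_k\epsilon+t_k\le g_k(\epsilon)$ for all $k$ and $\epsilon$. By (2), these constraints imply $R_Y\le g$.

Conversely, if $R_Y\le g$, extend the function $\hat R$ of Lemma 2.1 to a finite concave function on $\mathbb R$. By separation, some affine function lies between $\hat R$ and $g_k$. Its slope is nonnegative because $\hat R$ is nondecreasing. This proves the first statement of (a).

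Part (b) is proved in §3, part (c) in §4.2, and the converse in (a) in §4.3. □

**Example 2.1 (Convex Guarantees).** For convex $g$, put $g^*(\lambda)=\max_{\epsilon\in[0,\delta]}\{\lambda\epsilon-g(\epsilon)\}$. The formula above says that $g^*(\lambda)+\bar\rho(Y,\lambda)\le0$ for some $\lambda\ge0$. If $g(\epsilon)=\epsilon$, then $g^*(\lambda)=\delta(\lambda-1)^+$. Since $\bar\rho$ is nonincreasing in $\lambda$, we may take $\lambda\ge1$, which gives (1).

**Example 2.2 (Concave Guarantees).** A profile that is strictly concave on some interval is not a finite minimum of convex functions. It therefore has no exact formula on $\Omega=[0,1]$. If it has a bounded second derivative, piecewise linear interpolation and (a) give order $O(\eta^{-1/2})$. The force of (b) is that it needs no such smoothness.

For payoffs with a known range, the Lipschitz assumption can be relaxed so as to cover jumps and guarantees such as $\sqrt\epsilon$.

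**Corollary 2.1.** *Let $g:[0,\delta]\to\mathbb R$ be any nondecreasing function. Let $V\ge\eta>0$, and suppose $g(\epsilon_0)\le g(0)+\eta$ for some $\epsilon_0\in(0,\delta]$. There is a formula of order at most*

$$1+C_\gamma(2V/\eta)^{3/4+\gamma}\lceil\log_2(\delta/\epsilon_0)\rceil$$

*that accepts only payoffs with $R_Y\le g+\eta$, and accepts every $Y$ with $R_Y\le g$ and $\sup Y-\inf Y\le V$.*

*Proof.* The constraint $\lambda\epsilon_0+\bar\rho(Y,\lambda)\le g(\epsilon_0)$ handles $[0,\epsilon_0]$. Cover the remaining radii by intervals $[a,a']$ with $a'=\min\{2a,\delta\}$. If $\sup Y-\inf Y\le V$, concavity shows that $R_Y$ has slope at most $V/a$ on $[a,\infty)$. Hence $R_Y\le g$ implies that, on $[0,a']$,

$$R_Y(\epsilon)\le g_a(\epsilon):=\inf_{y\in[a,a']}\{g(y)+(V/a)(\epsilon-y)^+\}.$$

The function $g_a$ is nondecreasing, $(V/a)$-Lipschitz, and at most $g$ on $[a,a']$. Apply Theorem 2.1(b) to each $g_a$ and impose all the resulting formulas. □

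### 2.4. Comparison with Separate Constraints

A standard robust constraint at one radius has the form $R_Y\le g_k$, where $g_k$ is constant up to that radius and $+\infty$ beyond it. The next result therefore covers every discretization of the radii, as well as every piecewise convex approximation of $g$.

**Proposition 2.1.** *There is a profile for which any $\eta$-accurate system $R_Y\le g_k$ $(k\le K)$, with each $g_k$ convex on $[0,\delta]$, has $K\ge\lfloor N/40\rfloor$.*

*Proof.* Rescale so that $L=\eta=1$ and $\delta=N$. Let $g(0)=0$, and let $g$ alternate between slopes $1$ and $0$ on intervals of length $20$.

Every bounded nondecreasing concave $R$ is a loss curve. Indeed, take a two-valued $Y$ such that the values of $-Y$ enclose the range of $R$, and let $\mathcal Q(\epsilon)=\{\mathbb Q:\mathbb E_{\mathbb Q}[-Y]\le R(\epsilon)\}$. The curves $R^y(\epsilon)=g(y)-(y-\epsilon)^+$ must be accepted, so $g_k\ge g$ for all $k$.

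If $y\in(0,\delta]$ is a multiple of $40$, the curve $R^y+2$ must be rejected. It exceeds $g$ only within distance $2$ of $y$. Hence some $k$ has $g_k(\epsilon)<y/2+2<\epsilon/2+3$ at some $\epsilon$ with $|\epsilon-y|<2$. If the same $k$ served two such points $y<y'$, convexity would give $g_k(y+20)<(y+20)/2+3$. This contradicts $g(y+20)=(y+20)/2+10$. □

## 3. Construction of the Formula

A loss curve can rise into a bump of $g$ only by turning down soon afterward. It then stays well below $g$ at many other radii. We use that slack to pay for the errors caused by sharing multipliers.

### 3.1. Margins and the Selection Lemma

Fix an even integer $J\ge2$ and an integer $\theta$ that is sufficiently large in terms of $J$. Until the last proof of this section, put

$$b=\theta^J,\qquad N=b^J,\qquad n=N^{1/4},\qquad\Gamma=b^{12}=N^{12/J},$$

and let $g$ be nondecreasing and $1$-Lipschitz on $[0,N]$. A *test* is a nondecreasing, concave, $1$-Lipschitz function $R$ on $[0,\infty)$ with $R\le g$ on $[0,N]$.

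An *interval* is a set $c$ of consecutive integers in $\{1,\dots,N\}$, and its *position* is $x_c=\min c$. Its *margin* for a test $R$ is

$$\operatorname{mar}(c,R)=\sup\{\xi:\ \text{some affine }\ell\text{ has }\ell\ge R\text{ on }\operatorname{conv}c\text{ and }\ell\le g-\xi\text{ on }c\}.$$

Any such $\ell$ can be replaced by a tangent to $R$ at a minimizer of $\ell-R$ on $\operatorname{conv}c$. So the supremum is attained by a tangent at a point of $\operatorname{conv}c$, which we call the *serving line* of $c$. The interval is *good* for $R$ if its margin is at least $-1$, and *bad* otherwise. Singletons are always good.

**Lemma 3.1.** *Every family of $m$ disjoint intervals has a subfamily $I$ with $|I|\ge m^2/(\Gamma N)$ and the following property. Let $\nu(c)\in\{0,1,\dots\}$ be the rank of $c$ in $I$ from the left. If $c,c'\in I$ are distinct and $c$ is bad for a test $R$, then*

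$$\operatorname{mar}(c',R)\ge\frac1\Gamma\max\Big\{\frac mN|x_c-x_{c'}|,\ |\nu(c)-\nu(c')|\Big\}.$$

*Proof.* See the appendix. □

### 3.2. Shared Weights

**Proposition 3.1.** *There are $K=O((\Gamma n\ln N)^3)$ functions $w_i:\{1,\dots,N\}\to\mathbb R_+$ with the following property. For every test $R$ there are numbers $\mu_i\ge0$ and affine functions $\ell_i\ge R$ such that, for $x=1,\dots,N$,*

$$\sum_i\mu_iw_i(x)=1,\qquad\sum_i\mu_iw_i(x)\ell_i(x)\le g(x)+1. \tag{3}$$

*Proof.* Put $T=\lceil8\ln N\rceil$.

*Step 1: Merging intervals.* We build successively coarser partitions $\Pi_0,\Pi_1,\dots$ of $\{1,\dots,N\}$, starting from singletons. Write $m_p=|\Pi_p|$. No merger may cross a *wall*. Initially there is a wall after each multiple of $n$.

Stop if $m_p\le2(T+2)n^3$. Otherwise, stage $p$ proceeds as follows. Put

$$d_p=\lceil m_p/n^3\rceil\le\min\{n,\ 2m_p/n^3\},$$

and add a wall after every $d_p$th member of $\Pi_p$. For $p<T$, the walls define at most $(T+2)n^3\le m_p/2$ compartments. Pairing adjacent members within compartments therefore gives between $m_p/4$ and $m_p/2$ disjoint pairs. Regard each pair as one interval.

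While at least $m_p/8$ pairs remain, apply Lemma 3.1 to them and remove the resulting subfamily, which we call a *class*. This produces at most $32\Gamma N/m_p$ classes. Merge all removed pairs to obtain $\Pi_{p+1}$. Since $m_{p+1}\le7m_p/8$, there are at most $T$ stages.

Call the members of the last partition *blocks*. A block has at most $n$ points and contains at most $d_p$ members of $\Pi_p$ for each stage $p$. Each merged pair $c$ lies in a single block $B(c)$.

*Step 2: Codewords and weights.* Choose a prime $q$ between $216Tn\Gamma$ and $432Tn\Gamma$. The rank $\nu<N\le q^4$ of a pair $c$ in its class has base-$q$ digits $\nu_0,\dots,\nu_3$. Give $c$ the codeword

$$S(c)=\big\{\big(\lfloor\nu/q\rfloor\bmod2,\ y,\ \nu_0+\nu_1y+\nu_2y^2+\nu_3y^3\big):y\in\mathbb F_q\big\}.$$

This is a set of $q$ symbols from an alphabet of size $2q^2$. Two codewords in one class share at most three symbols. If they share any, the values $\lfloor\nu/q\rfloor$ are distinct and have the same parity, so the ranks differ by more than $q$.

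The weights are the indicators of the blocks, together with the functions

$$w_{I,z,k}=\sum_{c\in I:\ z\in S(c)}\mathbf 1\{\text{the }k\text{th member of }\Pi_p\text{ in }B(c)\}.$$

Here $I$ is a class of stage $p$, $z$ is a symbol, and $k\le d_p$. A term is zero if the block has fewer than $k$ members. The number of weights is at most

$$2(T+2)n^3+\sum_p\frac{32\Gamma N}{m_p}\cdot2q^2\cdot\frac{2m_p}{n^3}=O(T^3\Gamma^3n^3).$$

*Step 3: A package for each block.* Fix a test $R$. If a block $B$ is good, its *package* is its indicator, with coefficient $1$ and its serving line.

If $B$ is bad, take the least $p$ such that a member $c$ of $\Pi_{p+1}$ inside $B$ is bad. All members of $\Pi_p$ in $B$ are good, so $c$ belongs to a class $I$ of stage $p$. The package of $B$ consists of the weights $w_{I,z,k}$ with $z\in S(c)$ and $k\le d_p$, each with coefficient $1/q$. To $w_{I,z,k}$ attach the serving line of the $k$th member of $\Pi_p$ in $B$, or of the first member if there is no $k$th.

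A package puts mass $1$ on each point of its own block, carried by a line that is at most $g+1$ there. In addition, through each $c'\in I\setminus\{c\}$, the package of a bad block *spills* the constant mass $|S(c)\cap S(c')|/q\le3/q$ onto $B(c')$.

By Lemma 3.1, each class has at most one bad member. A block therefore receives at most $d_p$ spills from stage $p$, and their total mass over all stages is at most $3Tn/q\le1/2$.

Let $\sigma(B',B)$ be the mass spilled onto $B$ by the package of $B'$. The map

$$y\mapsto\Big(1-\sum_{B'}y_{B'}\sigma(B',B)\Big)_B$$

is a contraction of the unit cube in the maximum norm. Its fixed point satisfies $y_B\in[1/2,1]$. Multiply the package of $B$ by $y_B$ and add all packages. When a weight occurs more than once, add its coefficients and take the corresponding average of its lines. This gives the equality in (3).

*Step 4: The error.* Let $x\in B$. If $B$ receives no spill, the inequality in (3) is immediate. Otherwise let $\Delta$ be the largest margin of a pair $c'\subseteq B$ through which a positive spill arrives. Intersecting codewords have ranks more than $q$ apart, so Lemma 3.1 gives $\Delta\ge q/\Gamma\ge4n$.

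The slopes of $g$, $R$, and all tangents lie in $[0,1]$. Hence $g(x)-R(x)\ge\Delta-n$, and the block's own line at $x$ is at most $R(x)+n\le g(x)-\Delta/2$. Its mass is at least $1/2$, so it contributes at most $-\Delta/4$ to $\sum_i\mu_iw_i(x)(\ell_i(x)-g(x))$.

Now consider a line $\ell$ spilled through $c'$ by the bad pair $c$ of a stage-$p$ class. It is tangent to $R\le g$ at a point of $\operatorname{conv}B(c)$. By Lemma 3.1,

$$\ell(x)-g(x)\le|x_c-x_{c'}|+2n\le\frac{8\Gamma N\Delta}{m_p}+\frac\Delta2\le\frac{9\Gamma N\Delta}{m_p}.$$

All spills together therefore contribute at most

$$\sum_pd_p\cdot\frac3q\cdot\frac{9\Gamma N\Delta}{m_p}\le\frac{54Tn\Gamma\Delta}{q}\le\frac\Delta4.$$

The total is nonpositive, which proves (3). □

### 3.3. The Formula

*Proof of Theorem 2.1(b).* Choose an even $J>36/\gamma$. Choose the least permitted $\theta$ with $N':=\theta^{J^2}\ge2L\delta/\eta$, so that $N'=O_\gamma(L\delta/\eta)$. Measure radii in units of $\delta/N'$ and losses in units of $L\delta/N'\le\eta/2$. Proposition 3.1 supplies $K=O_\gamma((L\delta/\eta)^{3/4+\gamma})$ weights.

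With $\epsilon_j=j\delta/N'$, the formula is

$$\begin{aligned}
&\sum_iw_i(j)Z_i=Y,\qquad\sum_iw_i(j)(\lambda_i\epsilon_j+t_i)\le g(\epsilon_j)+\eta/2&&(j\le N'),\\
&\bar\rho(Z_i,\lambda_i)\le t_i,\qquad\lambda_i\ge0&&(i\le K).
\end{aligned} \tag{4}$$

If (4) holds, sublinearity and (2) give $R_Y(\epsilon_j)\le g(\epsilon_j)+\eta/2$. Since $R_Y$ is nondecreasing and $g$ is Lipschitz, $R_Y\le g+\eta$.

Conversely, let $R_Y\le g$ and take $\hat R$ from Lemma 2.1. If $\hat R$ is $L$-Lipschitz, it is a test in the new units and Proposition 3.1 supplies $\mu_i$ and $\ell_i$. If it is affine, take the $\mu_i$ of any test and put $\ell_i=\hat R$. In both cases, $Z_i=\mu_iY$ and $\lambda_i\epsilon+t_i=\mu_i\ell_i(\epsilon)$ satisfy (4). □

## 4. Lower Bounds for Convex Formulas

Throughout this section, $\Omega=[0,1]$.

### 4.1. Every Formula Yields Weights

We first show that any formula, however $\mathcal C$ is chosen, satisfies an analogue of (3).

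**Lemma 4.1.** *Suppose $g$ has an $\eta$-accurate formula of order $K$, where $\eta\ge0$. Let $R_1,\dots,R_P$ be nondecreasing concave functions from $[0,\infty)$ to $(0,V]$ with $R_j\le g$. Then there are functions*

$$\varphi_{ji}(\epsilon,r)=\lambda_{ji}\epsilon+t_{ji}-\mu_{ji}r\qquad(\lambda_{ji},\mu_{ji}\ge0,\ i\le K)$$

*that are nonnegative on $E_j=\{(\epsilon,r):\epsilon\ge0,\ 0\le r\le R_j(\epsilon)\}$, and for each $\epsilon\in(0,\delta]$ a vector $w(\epsilon)\in\mathbb R^K_+$, such that*

$$\sum_iw_i(\epsilon)\varphi_{ji}(\epsilon,r)\le g(\epsilon)+\eta-r\qquad\forall j\le P,\ r\in[0,V]. \tag{5}$$

*Proof.* Put $M=2PV$. For $j\le P$ and $a\in\Omega$, take $Y=-M\mathbf 1_{\{a\}}$ and the admissible family $\mathcal Q(\epsilon)=\{\mathbb Q:M\mathbb Q(\{a\})\le R_j(\epsilon)\}$. Then $R_Y=R_j$, so $Y$ is accepted. Fix a witness $(Z_i,\lambda_i,t_i)_i$ and put

$$z_i=\sup_{\omega\ne a}(-Z_i(\omega)),\qquad\mu_i=\frac{(-Z_i(a)-z_i)^+}{M},\qquad\varphi^a_{ji}(\epsilon,r)=\lambda_i\epsilon+t_i-z_i-\mu_ir.$$

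We have $R_{Z_i}(\epsilon)=z_i+\mu_iR_j(\epsilon)$, so $\varphi^a_{ji}\ge0$ on $E_j$ by (2). Moreover, every probability measure $\mathbb Q$ satisfies

$$\lambda_i\epsilon+t_i+\mathbb E_{\mathbb Q}[Z_i]\ge\varphi^a_{ji}\big(\epsilon,M\mathbb Q(\{a\})\big). \tag{6}$$

For each $j$, uncountably many points $a$ have the same set $\{i:\varphi^a_{ji}\equiv0\}$. Since $\mathbb R^{3K}$ is second countable, one of these points, say $a_j$, has infinitely many others among them with coefficient vectors within any prescribed distance of its own. Put $\varphi_{ji}=\varphi^{a_j}_{ji}$, and let $U$ be the set of $i$ such that $\varphi_{ji}\not\equiv0$ for some $j$.

Fix $\epsilon\in(0,\delta]$. For every probability vector $\pi$ on $\{1,\dots,P\}\times\{0,V\}$, we claim that

$$\sum_{j,r}\pi_{jr}\varphi_{ji}(\epsilon,r)>0\quad\forall i\in U\quad\Longrightarrow\quad\sum_{j,r}\pi_{jr}\,r\le g(\epsilon)+\eta. \tag{7}$$

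Choose distinct points $a_{jr}$, each with the same zero pattern as $a_j$, and with coefficients so close to those of $a_j$ that the strict inequalities persist. Let $\mathbb Q$ put mass $r/M$ on $a_{jr}$ and the remaining mass on another point $\omega_0$.

The $\pi$-average $(Y,(Z_i,\lambda_i,t_i)_i)$ of the corresponding payoffs and witnesses lies in $\mathcal C$. Consider the family

$$\mathcal Q'(\epsilon')=\{\mathbb Q':\ \mathbb E_{\mathbb Q'}[-Z_i]\le\lambda_i\epsilon'+t_i\ \ \forall i\}.$$

By (6), $\mathcal Q'(0)$ contains the point mass at $\omega_0$, and $\mathcal Q'(\epsilon)$ contains $\mathbb Q$. The family is admissible, and $Y$ is accepted under it. Thus $\sum\pi_{jr}r=\mathbb E_{\mathbb Q}[-Y]\le g(\epsilon)+\eta$, proving (7).

The strict inequalities in (7) have a solution. Give each $j$ equal mass, and let $r$ have conditional mean $R_j(\epsilon)/2$. The point $(\epsilon,R_j(\epsilon)/2)$ is interior to $E_j$, so every nonzero $\varphi_{ji}$ is positive there.

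Consequently (7) also holds with weak inequalities. Linear programming duality gives (5) for $r\in\{0,V\}$, and hence for $r\in[0,V]$. □

### 4.2. The Exponent Is Optimal

*Proof of Theorem 2.1(c).* Rescale so that $L=\eta=1$ and $\delta=N$. Let

$$h=\lfloor N^{1/4}\rfloor\ge64,\qquad P=h^3,\qquad D=64h^3,\qquad V=2h^4,\qquad x_j=jh\quad(j\le P).$$

Define $\psi(x)=h^4+x/2-x^2/(8h^4)$ on $[0,2h^4]$, and keep $\psi$ constant thereafter.

Fix $j$ and write $u=x-x_j$. For $u\le D$, let $\psi_j$ be the line that meets $\psi$ at $u=h$ and $u=D$. For $u\ge D$, let $\psi_j=\psi$. Then $\psi_j$ is concave with slopes in $[0,1/2]$, and

$$\psi(x)-\psi_j(x)=\frac{(u-h)(D-u)}{8h^4}\qquad(u\le D).$$

In particular $\psi_j(x_j)=\psi(x_j)+8$. Put

$$R_j(x)=\min\{\psi_j(x),\ \psi(x_j)+u\},\qquad g=\max_jR_j.$$

Each $R_j$ is nondecreasing, concave, and $1$-Lipschitz, with values in $(0,3h^4/2]$. It equals $\psi_j$ for $u\ge16$. Also $R_j(x_k)\le\psi(x_k)$, with equality for $k=j$. Thus $g$ is a profile and $g(x_k)=\psi(x_k)$.

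Apply Lemma 4.1 and define

$$\tau_j=\big((\lambda_{ji}-\mu_{ji}/2)^+\big)_{i\le K},\qquad v_k=w(x_k),\qquad A_{jk}=\tau_j^\top v_k\ge0.$$

We establish three estimates for this matrix.

First, $\varphi_{ji}(0,0)\ge0$ gives $\varphi_{ji}(x_k,0)\ge\lambda_{ji}$. By (5) with $r=0$, we have $A_{jk}\le2h^4$.

Second, write $\Phi(\epsilon,r)=\sum_iw_i(x_j)\varphi_{ji}(\epsilon,r)=\bar\lambda\epsilon+\bar t-\bar\mu r$. By (5), $0\le\Phi(x_j,\psi(x_j))\le1$. Taking $r=\psi(x_j)+4$ in (5) gives $\bar\mu\ge3/4$. The point $(x_j+8,\psi(x_j)+8)$ lies in $E_j$, so $\bar\lambda\ge\bar\mu-1/8$. Hence

$$A_{jj}\ge\bar\lambda-\bar\mu/2\ge1/4.$$

Third, let $k>j$ and $u=x_k-x_j\ge h$. Beyond $x_j+16$ the slope of $R_j$ is at most $1/2$. Since $\varphi_{ji}\ge0$ on $E_j$,

$$\varphi_{ji}(x_k,R_j(x_k))\ge\tau_{ji}(u-16)\ge\tau_{ji}u/2.$$

Taking $r=R_j(x_k)$ in (5) gives

$$A_{jk}\le\frac2u\big(1+\psi(x_k)-\psi_j(x_k)\big)\le\frac2u+\frac{16}h\mathbf 1\{u\le D\}.$$

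At most $64h^2$ indices $k>j$ have $u\le D$. Therefore $\sum_{k>j}A_{jk}^2\le C_0$ for an absolute constant $C_0$.

Now work in the span of the $v_k$, projecting the $\tau_j$ onto it. With $\zeta=1/(4h^{11})$, define the positive definite matrices

$$G_j=\zeta\sum_{k\le P}v_kv_k^\top+\sum_{k>j}v_kv_k^\top\qquad(0\le j\le P).$$

The first and third estimates give $\tau_j^\top G_j\tau_j\le1+C_0$. By the second estimate and the Cauchy–Schwarz inequality,

$$v_j^\top G_j^{-1}v_j\ge c_0:=\frac1{16(1+C_0)}.$$

Thus $\det G_{j-1}=(1+v_j^\top G_j^{-1}v_j)\det G_j\ge(1+c_0)\det G_j$. Since $G_0=(1+1/\zeta)G_P$ and the span has dimension at most $K$,

$$(1+c_0)^{h^3}\le(1+4h^{11})^K.$$

Taking logarithms proves the bound. □

### 4.3. Exact Formulas

We use the following theorem of Perles and Shelah (1990). Suppose $S\subseteq\mathbb R^2$ is closed and, among any $k+1$ of its points, some two are joined by a segment in $S$. Then $S$ is a union of at most $k^6$ convex sets.

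*Proof of the converse in Theorem 2.1(a).* Suppose $g$ has an exact formula of order $K$. Call $u\in(0,\delta)$ *smooth* if $g$ is differentiable at $u$, and let $\ell_u$ be the tangent there. Two smooth points $u,v$ *conflict* if $\ell_u(v)>g(v)$ or $\ell_v(u)>g(u)$.

*There are no $2^K+1$ pairwise conflicting points.* For smooth $u$, put

$$\omega(t)=\sup\Big\{\frac{|g(\epsilon)-\ell_u(\epsilon)|}{|\epsilon-u|}:\ \epsilon\in[0,\delta],\ 0<|\epsilon-u|\le t\Big\},\qquad\Psi(t)=\int_0^{2t}\omega.$$

The function $\Psi$ is convex, $\Psi(t)\ge t\omega(t)$, and $\Psi'(0)=0$. Hence

$$R_u(\epsilon)=\max_{0\le y\le\min\{\epsilon,\delta\}}\{\ell_u(y)-\Psi(|y-u|)\}$$

is bounded, nondecreasing, concave, and at most $g$. It touches $g$ at $u$ and is differentiable there.

Take any $2^K+1$ smooth points. Adding a constant to $g$ only translates the formula, so we may assume their curves $R_u$ are positive. Apply Lemma 4.1 with $\eta=0$ and $V>g(\delta)$. Two of the points, $u$ and $v$, have vectors $w(u)$ and $w(v)$ with the same support.

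For $i$ in this support, (5) forces $\varphi_{ui}(u,g(u))=0$. The nonnegative function $\varphi_{ui}(\epsilon,R_u(\epsilon))$ then has derivative zero at $u$, so $\varphi_{ui}(\epsilon,r)=\mu_{ui}(\ell_u(\epsilon)-r)$. With $\bar\mu=\sum_iw_i(v)\mu_{ui}$, inequality (5) becomes

$$\bar\mu(\ell_u(v)-r)\le g(v)-r\qquad\forall r\in[0,V].$$

Taking $r=V$ shows that $\bar\mu>0$. Taking $r=g(v)$ then shows that $\ell_u(v)\le g(v)$. By symmetry, $u$ and $v$ do not conflict.

*Hidden points produce conflicts.* Call two radii *hidden* from each other if $g$ rises strictly above their chord somewhere between them. We claim that $2^p$ pairwise hidden radii, with extremes $a<b$, yield $p$ pairwise conflicting points in $(a,b)$. The case $p=1$ is trivial.

For $p>1$, let $\psi$ be $g$ minus the chord over $[a,b]$. It attains a maximum $H>0$ on $[a,b]$ at some interior point $y$. At least $2^{p-1}$ of the radii lie strictly on one side of $y$. Say this is the right side, the other case being symmetric, and let $a'$ be the first of them.

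The Lipschitz function $(H-\psi(\epsilon))/(a'-\epsilon)$ on $[a,y]$ is positive at $a$ and zero at $y$. So its derivative is negative at some smooth $u\in(a,y)$. At that point,

$$\psi'(u)(a'-u)>H-\psi(u)\ge0.$$

Thus $\ell_u>g$ on $[a',b]$. Adding $u$ to the $p-1$ points supplied by induction proves the claim.

It follows that sets of pairwise hidden radii have bounded size. Points of the epigraph of $g$ that cannot be joined by a segment in it lie above hidden radii. By the Perles–Shelah theorem, the epigraph is a finite union of convex sets. Their lower boundaries are convex functions with minimum $g$. □

## Appendix. Proof of Lemma 3.1

We use the notation of §3.1 and put $\kappa=J^2$, so that $N=\theta^\kappa$. Implied constants depend only on $J$. For a nonempty $U\subseteq\{1,\dots,N\}$ and $s\in\mathbb R$, let

$$M_U(s)=\min_{x\in U}\{g(x)-sx\}.$$

The definition of a bad interval gives

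$$c\text{ bad for }R\quad\Longrightarrow\quad\max_{x\in\operatorname{conv}c}\{R(x)-sx\}>M_c(s)+1\quad\forall s\in\mathbb R. \tag{8}$$

For a positive integer $H$, a family $A$ of disjoint intervals is an *$H$-chain* if $|A|\le H$ and, for some $s$, the numbers $M_c(s)$, read from left to right, are monotone and vary by at most $H$.

A *cell of length $D$* is a set $\{jD+1,\dots,(j+1)D\}$, where $D$ is a power of $\theta$. A family whose positions lie in one cell of length $D$ is a $D$-chain, because $M_c(0)=g(x_c)$. The lemma is therefore the case $l=J$ of the following statement.

**Claim.** *Let $0\le l\le J$, and let $A$ be an $H$-chain with positions in one cell of length $D=b^l$. There is $I\subseteq A$ with $|I|\ge\theta^{-11l}|A|^2/H$ such that, for distinct $c,c'\in I$ with $c$ bad for $R$,*

$$\operatorname{mar}(c',R)\ge\frac1{b\theta^{11l}}\max\Big\{\frac{|A|}D|x_c-x_{c'}|,\ |\nu(c)-\nu(c')|\Big\}. \tag{9}$$

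If $l=0$, then $|A|\le1$ and we take $I=A$. Let $l\ge1$, assume the claim for $l-1$, and let $A$ be a nonempty chain with slope $s_0$. Divide the cell into $b$ *children* of length $d=D/b$. Let $A_i$ be the part of $A$ positioned in child $i$.

*Step 1: Extremal subchains.* For each nonempty $A_i$, choose a $W_i$-chain $B_i\subseteq A_i$ that maximizes $|B_i|^\kappa/W_i$. Since $A_i$ is a $d$-chain, we have $W_i\le d$ and $|B_i|\ge|A_i|/\theta$.

Also, $A_i$ is an $H_i$-chain, where $H_i$ is $|A_i|$ plus the integer part of the variation of $M_c(s_0)$ over $A_i$. Thus $W_i\le H_i$ and $\sum_iW_i\le2H$.

Discard the children with $|A_i|<|A|/(2b)$, which hold at most half of $A$. Sort the rest by the dyadic sizes of $|A_i|$ and $W_i$. There are $O(\log^2\theta)$ groups. The group holding the most members of $A$ consists of $k$ children with $a\le|A_i|<2a$ and $W\le W_i<2W$, where

$$ka\ge\frac{|A|}\theta,\qquad a\ge\frac{|A|}{4b},\qquad kW\le2H,\qquad W\ge\frac a{2\theta}. \tag{10}$$

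Put $\xi=W/\theta^2$. By maximality, and because $\theta$ is large,

$$\text{any }\Delta\text{-chain in }B_i\text{ with }\Delta\le11\theta\xi\text{ has at most }(11/\theta)^{1/\kappa}|B_i|\le|B_i|/4\text{ members.} \tag{11}$$

Steps 2–5 select at least $k^2W/(\theta^6H)$ of these children, with subfamilies $B_i'\subseteq B_i$ of size at least $|B_i|/2$, such that

$$c\in B_i'\text{ bad for }R,\quad c'\in B'_{i'},\quad i\ne i'\quad\Longrightarrow\quad\operatorname{mar}(c',R)\ge\xi. \tag{12}$$

Put $G=2J+11$. If $k\le(2G)^J$, a single child suffices, since $kW\le2H$. Assume from now on that $k>(2G)^J$.

*Step 2: A branching scale.* Let $k_j$ be the number of cells of length $d\theta^j$ that contain one of the $k$ children. Then $k_0=k$ and $k_J=1$. Take the first $j$ with $k_{j+1}<k_j/(2G)$, and put $e=d\theta^j$.

Call a cell of length $\theta e$ *rich* if it contains at least $G$ occupied cells of length $e$. At least half of the occupied cells of length $e$ lie in rich cells. So the number $r$ of rich cells satisfies $r\ge k_j/(2\theta)=\Omega(k/\theta)$. Keep the rich cells in which $M_c(s_0)$, over the members of $A$ positioned there, varies by at most $H'=2H/r$. There are at least $r/2$ of them.

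In each, choose $G$ of our children from distinct cells of length $e$. Discard the first four and the last four, and call the remaining $2J+3$ children *inner*. For an inner child, let $U_i$ be the union of the intervals in $B_i$.

Because the intervals are disjoint, $U_i$ lies inside the rich cell. On each side of $U_i$, at distance more than $e$, the rich cell also contains an entire member of $A$, taken from a discarded child. We call these two members *guards*.

*Step 3: Enclosed and exposed children.* Put $\beta=2\xi/e$. For an inner child with set $U$, a window size $X\ge\theta e$, and a slope $s$, consider two conditions, in which $u,v\in\{1,\dots,N\}$:

$$\begin{aligned}
\text{(L)}\quad&g(u)-(s+\beta)u<M_U(s+\beta)-\xi&&\text{for some }u\in[\min U-X,\ \min U),\\
\text{(R)}\quad&g(v)-(s-\beta)v<M_U(s-\beta)-\xi&&\text{for some }v\in(\max U,\ \min U+X].
\end{aligned}$$

Condition (L) holds exactly on a half-line $s<s^+$, and (R) holds exactly on a half-line $s>s^-$. If $s^-<s^+$, some slope satisfies both, and the child is *enclosed* at size $X$. Otherwise some slope satisfies neither, and the child is *exposed* at size $X$.

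Let $u$ attain $M_c(s_0)$ for the left guard $c$. For $\sigma\le s_0$,

$$M_U(\sigma)-(g(u)-\sigma u)\ge-H'+(s_0-\sigma)e.$$

Hence $s^+\ge s_0-\bar s$, where $\bar s=\beta+(H'+\xi)/e$. Likewise $s^-\le s_0+\bar s$. An enclosed child therefore satisfies (L) and (R) with some slope in $[s_0-2\bar s,s_0+2\bar s]$. This range is covered by

$$\chi\le4+H'/\xi=O\big(\theta^3H/(kW)\big)$$

intervals of length $2\beta$.

Put $X_\tau=\theta^\tau e$. The *type* of an inner child is the largest $\tau\in\{1,\dots,J\}$ for which it is exposed at size $X_\tau$, or $0$ if there is none. In each retained rich cell, three inner children have the same type. Choose the middle one as the cell's *representative*.

Thin the representatives three times, each time keeping the largest group:

1. Keep those of a single type $\tau$.
2. Number the cells of length $X_\tau$ consecutively, and keep the representatives in one residue class of cells modulo $2\theta+2$.
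3. If $\tau<J$, every representative is enclosed at size $X_{\tau+1}$, with some slope $s_i$ in the range above. Keep those whose slopes lie in one interval of length $2\beta$.

The number left is

$$\Omega\Big(\frac r{\theta\chi}\Big)=\Omega\Big(\frac{k^2W}{\theta^5H}\Big),$$

which is at least $k^2W/(\theta^6H)$ for large $\theta$.

Two remaining representatives are either *near*, meaning that they lie in one cell of length $X_\tau$, or *far*, meaning that they are more than $2X_{\tau+1}$ apart. Near pairs occur only if $\tau\ge1$. Far pairs occur only if $\tau<J$, because $X_J\ge D$.

*Step 4: Far pairs.* Let $i$ and $i'$ be far, with $i$ on the left, and let $c\in B_i$ be bad for $R$. Take $v$ from (R) for child $i$, and $u$ from (L) for child $i'$. Then $v<u$.

Since $M_c\ge M_{U_i}$ and $R(v)\le g(v)$, (8) shows that $R(x)-(s_i-\beta)x$ is larger at some point to the left of $v$ than at $v$. By concavity it is nonincreasing on $[v,\infty)$.

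Since $s_{i'}+\beta\ge s_i-\beta$, the line $g(u)+(s_{i'}+\beta)(x-u)$ is at least $R$ on $[u,\infty)$. By (L), it is less than $g-\xi$ on $U_{i'}$. This proves (12) for such pairs. The case with $i$ on the right is the mirror image.

*Step 5: Near pairs.* If $\tau=0$, put $B_i'=B_i$. Otherwise consider a representative $i$. Let $U$ be the set belonging to the inner child of the same type to its right in the same rich cell. Choose $s$ for which both (L) and (R) fail for $U$ at size $X_\tau$. Let $y\in U$ attain $M_U(s-\beta)$, and put

$$\sigma=s-2\beta,\qquad h=g(y)-\sigma y.$$

Call $c\in B_i$ *right-cheap* if it is bad for some test $R$ such that $R(x)-\sigma x$ is nondecreasing on $[0,y]$. For such a $c$, (8) gives

$$g(x)-\sigma x>M_c(\sigma)+1\qquad\forall x\in[\max c,\,y].$$

So the numbers $M_c(\sigma)$ of the right-cheap intervals increase by more than $1$ from each to the next, and all are less than $h-1$.

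On the other hand, $M_U(s+\beta)\ge g(y)-(s+\beta)y-2\beta\theta e$. The failure of (L) then gives, for $x\in U_i$,

$$g(x)-\sigma x\ge h-3\beta(y-x)-2\beta\theta e-\xi\ge h-11\theta\xi.$$

The right-cheap intervals, if there are any, thus form a $\lfloor11\theta\xi\rfloor$-chain. By (11), they make up at most a quarter of $B_i$.

Suppose now that $c\in B_i$ is not right-cheap and is bad for $R$. By concavity, $R(x)-\sigma x$ is nonincreasing on $[y,\infty)$. Hence $\ell(x)=g(y)+\sigma(x-y)$ is at least $R$ there.

Let $i'$ be a near representative on the right, and let $x\in U_{i'}$. This point lies in the window of (R), and $x-y>e$ because of the guards. The failure of (R) gives

$$g(x)\ge g(y)+(s-\beta)(x-y)-\xi\ge\ell(x)+\beta e-\xi=\ell(x)+\xi.$$

So every member of $B_{i'}$ has margin at least $\xi$.

Define *left-cheap* intervals by the mirror construction, using the inner child of the same type on the left. Let $B_i'$ consist of the members of $B_i$ that are cheap in neither direction. Then $|B_i'|\ge|B_i|/2$, and (12) holds.

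*Step 6: Induction.* Each selected $B_i'$ is a $W_i$-chain with at least $a/(2\theta)$ members. Apply the claim for $l-1$ to each, and let $I$ be the union of the resulting subfamilies. By (10),

$$|I|\ge\frac{k^2W}{\theta^6H}\cdot\theta^{-11(l-1)}\frac{a^2}{8\theta^2W}\ge\frac{\theta^{-11(l-1)}|A|^2}{8\theta^{10}H}\ge\frac{\theta^{-11l}|A|^2}H.$$

For two intervals from the same child, (9) follows by induction, because $|B_i'|/d\ge|A|/(8\theta D)$ and differences of ranks are unchanged. For intervals from different children, the maximum in (9) is at most $|A|$. By (10) and (12), the margin is at least

$$\xi\ge\frac{|A|}{8b\theta^3}\ge\frac{|A|}{b\theta^{11l}}.$$

This proves the claim and the lemma. □

## References

Abbasi-Yadkori, Y., D. Pál, C. Szepesvári. 2011. Improved algorithms for linear stochastic bandits. *Adv. Neural Inform. Processing Systems* **24**.

Alexander, J., C. Laudagé, J. Sass. 2024. Risk measures based on target risk profiles. arXiv:2409.17676.

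Ben-Tal, A., D. Bertsimas, D. B. Brown. 2010. A soft robust model for optimization under ambiguity. *Oper. Res.* **58**(4) 1220–1234.

Ben-Tal, A., S. Boyd, A. Nemirovski. 2006. Extending scope of robust optimization: Comprehensive robust counterparts of uncertain problems. *Math. Programming* **107** 63–89.

Ben-Tal, A., R. Brekelmans, D. den Hertog, J.-P. Vial. 2017. Globalized robust optimization for nonlinear uncertain inequalities. *INFORMS J. Comput.* **29**(2) 350–366.

Burzoni, M., C. Munari, R. Wang. 2022. Adjusted Expected Shortfall. *J. Banking Finance* **134** 106297.

Föllmer, H., A. Schied. 2002. Convex measures of risk and trading constraints. *Finance Stochastics* **6** 429–447.

Kautz, W. H., R. C. Singleton. 1964. Nonrandom binary superimposed codes. *IEEE Trans. Inform. Theory* **10**(4) 363–377.

Kurtz, J., B. P. G. van Parys. 2026. Globalized adversarial regret optimization: Robust decisions with uncalibrated predictions. arXiv:2603.25948.

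Liu, F., Z. Chen, S. Wang. 2023. Globalized distributionally robust counterpart. *INFORMS J. Comput.* **35**(5) 1120–1142.

Long, D. Z., M. Sim, M. Zhou. 2023. Robust satisficing. *Oper. Res.* **71**(1) 61–82.

Perles, M. A., S. Shelah. 1990. A closed $(n+1)$-convex set in $\mathbb R^2$ is a union of $n^6$ convex sets. *Israel J. Math.* **70**(3) 305–312.

Russo, D., B. Van Roy. 2013. Eluder dimension and the sample complexity of optimistic exploration. *Adv. Neural Inform. Processing Systems* **26**.

Still, G. 2001. Discretization in semi-infinite programming: The rate of convergence. *Math. Programming* **91** 53–69.

Yannakakis, M. 1991. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* **43**(3) 441–466.
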